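# Exponential Families as Minimally Informative Likelihoods: When Is the Normalized Maximum Likelihood a Bayes Mixture?

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimally informative likelihood (MIL) minimizes the Shannon mutual information between parameter and data under a bound on the Bayes risk. Yuan (1997) conjectured that exponential families are MILs. We study this conjecture under the family's own deviance loss. On a finite sample space it then says that the normalized maximum likelihood is a Bayes mixture.

For families on a finite, very ample set of lattice points we prove a dichotomy. If the associated toric variety is smooth, then for large $n$ some mixture matches the normalized maximum likelihood of $n$ observations to relative error $e^{-cn}$, on every sample. If the variety is singular, then for large $n$ the best uniform error stays away from zero, and every Bayes code exceeds the minimax regret by at least a fixed power of $1/n$.

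We also give exact classifications. A hierarchical model for a contingency table is an MIL for infinitely many $n$ if and only if its generators are disjoint. With improper priors allowed, a Poisson log-linear model with an intercept is an MIL if and only if it is saturated, and a centered Gaussian graphical model is an MIL for all large $n$ if and only if its graph is chordal.

# 1 Introduction

## 1.1 The Exponential Family Problem

Yuan (1997) proposed choosing a likelihood by fixing a prior and a loss, and then minimizing the Shannon mutual information (SMI) subject to a bound on the Bayes risk. His thesis leaves three related questions. Section 1.2.1 asks when a given likelihood and loss admit a prior that solves the optimality equation. Section 2.1.4 conjectures that the MILs include the exponential families. Section 6.2 suggests optimizing the prior and the likelihood jointly.

The conjecture needs a choice of loss. If the loss may depend on the prior, then minus the log posterior density makes any likelihood an MIL. We use the loss that the model itself supplies,

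$$L(x,\theta)=\log\frac{\hat p(x)}{p(x|\theta)},\qquad \hat p(x)=\sup_\theta p(x|\theta). \tag{1.1.1}$$

This is half the deviance, and for a normal mean it is a multiple of squared error. With this loss the three questions coincide with a basic question of universal coding: is the minimax code a Bayes code?

For families on a finite set, we show that the corners of the mean parameter space govern the answer. The main result, Theorem 3.1, gives an exponentially accurate positive answer when the corners are smooth. It gives a negative answer for large $n$ when some corner is not simple, or when the family is very ample and not smooth. In particular, under (1.1.1) the conjecture fails for the model of two binary variables that are conditionally independent given a third.

## 1.2 Formulation of the Problem

Let the sample space be finite, and let $p(x|\theta)>0$ be an identifiable family. For a prior $w$ and an arbitrary likelihood $q$, write $I(w,q)$ for the SMI and $\mathcal R(w,q)$ for the expectation of (1.1.1). Then $q$ is an *MIL for $w$* if, for some $l$, it minimizes $I(w,\cdot)$ subject to $\mathcal R(w,\cdot)\le l$. We exclude point mass priors, for which the SMI is always zero. Put

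$$S=\sum_x\hat p(x),\qquad \bar p(x)=\frac{\hat p(x)}{S},\qquad m_w(x)=\int p(x|\theta)\,w(d\theta).$$

The distribution $\bar p$ is the normalized maximum likelihood (NML).

**Proposition 1.2.1.** For a prior $w$ that is not a point mass, the following are equivalent.

(i) $p$ is an MIL for $w$.

(ii) $m_w=\bar p$.

(iii) $(w,p)$ is a saddle point of $J=I+\mathcal R$, maximized over priors and minimized over likelihoods.

**Proof:** If a prior $v$ and a likelihood $q$ have marginal $m$, then

$$J(v,q)=\log S+\int D\big(q(\cdot|\theta)\|p(\cdot|\theta)\big)\,v(d\theta)-D(m\|\bar p).$$

Under (ii), convexity of relative entropy gives $J(w,q)\ge\log S=J(w,p)\ge J(v,p)$, which is (iii). Also (iii) implies (i), with $l=\mathcal R(w,p)$.

Assume (i). Perturb $p$ to $p(1+\epsilon g)$, where $g(x,\theta)$ is bounded and has conditional mean zero given $\theta$. The first variations of $I$ and $\mathcal R$ are $E[g\log(p/m_w)]$ and $E[gL]$. The second functional is not zero, because $L(\cdot,\theta)$ is constant for at most one $\theta$. Whenever it is negative, the first is non-negative. Hence the first equals $-\lambda$ times the second for some $\lambda$, and

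$$(1-\lambda)\log p(x|\theta)=\log m_w(x)-\lambda\log\hat p(x)+c(\theta)$$

for all $x$ and $w$-almost all $\theta$. If $\lambda\ne1$, then $p(\cdot|\theta)$ is the same for almost all $\theta$, which is excluded. So $\lambda=1$ and $m_w\propto\hat p$. □

In Poisson and Gaussian models $S$ is infinite. There we call $p$ a *generalized MIL* if some positive measure $w$, possibly improper, satisfies

$$\int p(x|\theta)\,w(d\theta)=\hat p(x)\quad\text{for almost all }x. \tag{1.2.1}$$

This is the optimality condition (1.2.1.5) of Yuan (1997), with $\lambda=1$.

Now let $A\subset\mathbf R^d$ be finite, with $d$-dimensional convex hull $\Delta$, and let $h_a>0$. We observe $n$ independent draws from

$$p(a|\theta)=h_ae^{a\cdot\theta-\psi(\theta)},\qquad a\in A,\quad\theta\in\mathbf R^d. \tag{1.2.2}$$

By sufficiency, this covers every full exponential family on a finite set. The conjugate $f(\mu)=\sup_\theta[\mu\cdot\theta-\psi(\theta)]$ is continuous on $\Delta$, and a sample $x^n$ with mean $\bar x$ has

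$$\frac{m_w(x^n)}{\hat p(x^n)}=\int e^{n[\bar x\cdot\theta-\psi(\theta)-f(\bar x)]}\,w(d\theta). \tag{1.2.3}$$

We measure the failure of (ii) by

$$\epsilon_n=\inf_w\max_{x^n}\left|\log\frac{\bar p(x^n)}{m_w(x^n)}\right|,\qquad \gamma_n=\inf_w\max_{x^n}\log\frac{\bar p(x^n)}{m_w(x^n)}.$$

Thus $0\le\gamma_n\le\epsilon_n$, and both vanish when the likelihood of the sample is an MIL. The number $\gamma_n$ is the excess of the best worst-case regret of a Bayes code over the minimax regret $\log S$. Allowing priors on the closure of the family changes neither infimum.

We use three geometric conditions.

- $\Delta$ is *simple* if exactly $d$ edges meet at each vertex.
- $A$ is *smooth* if, for each vertex $v$ of $\Delta$, there are $a_1,\dots,a_d\in A$ such that every element of $A-v$ is a non-negative integer combination of the $a_j-v$.
- $A\subset\mathbf Z^d$ is *very ample* if, for each vertex $v$, every point of $\mathbf Z^d$ in the cone generated by $A-v$ is a sum of elements of $A-v$.

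For lattice sets, smoothness says that the projective toric variety of $A$ is nonsingular. Very ampleness excludes holes near the corners. It holds for the set of lattice points of any lattice polygon, and of any sufficiently large integer dilate of a lattice polytope. See Cox, Little and Schenck (2011, Chapter 2).

## 1.3 Some Closed Form Examples

The Lévy–Khintchine formula and the identity

$$\int_0^\infty\big(e^{-st}-1+st1_{t\le1}\big)\frac{dt}{t^2}=s\log s+\text{const}\cdot s \tag{1.3.1}$$

give a random variable $U>0$ with

$$EU^s=(s/e)^s,\qquad s\ge0. \tag{1.3.2}$$

Up to a shift, $-\log U$ has the stable law of Landau (1944). The density of $\log U$ at $\log u$ is continuous and strictly positive, and it equals

$$\rho(u)=\int_0^\infty\kappa_u(dt),\qquad \kappa_u(dt)=\frac1\pi\Big(\frac{eu}{t}\Big)^t\sin(\pi t)\,dt;$$

see Zolotarev (1986). For each $u_0$ there is a $C$ such that

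$$\int_0^\infty e^t\,|\kappa_u|(dt)\le C\rho(u),\qquad 0<u\le u_0. \tag{1.3.3}$$

Away from $u=0$ this follows from continuity. As $u\to0$, put $y=-\log(eu)$ and substitute $t=s/y$. Both integrals are then asymptotic to $y^{-2}$, by dominated convergence.

**Example 1.3.1.** For a Poisson variable with mean $u$, the measure $w(du)=e^uP(U\in du)$ solves (1.2.1), because $\sup_u u^ke^{-u}=(k/e)^k$.

**Example 1.3.2.** For the multinomial family with $m$ cells, let $U_1,\dots,U_m$ be independent copies of $U$, with sum $T$. Let $w$ be the law of $(U_1/T,\dots,U_m/T)$ after reweighting by $T^n/ET^n$. A sample with counts $k_j$ has

$$m_w(x^n)=\frac{E\prod_jU_j^{k_j}}{ET^n}=\frac{(n/e)^n}{ET^n}\prod_j\Big(\frac{k_j}{n}\Big)^{k_j}.$$

So $m_w=\bar p$, and the multinomial is an MIL for every $n$. Product priors give the same conclusion for a product of independent multinomial families.

# 2 Universal Coding and Other Background

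The MIL is the optimal test channel of rate distortion theory; see Blahut (1972). Gastpar, Rimoldi and Vetterli (2003) find the losses that make a given source and channel optimal, and Varshney (2026) takes an inverse viewpoint on finite-state channels. Here the loss is fixed and the source is unknown.

Shtarkov (1987) showed that the NML has minimax regret. The Jeffreys mixture approximates it on samples whose maximum likelihood estimate stays away from the boundary; see Rissanen (1996). Xie and Barron (2000) and Takeuchi and Barron (1998) constructed asymptotically minimax mixtures by modifying Jeffreys' prior. Results of that kind say $\gamma_n\to0$. They allow the mixture to overweight boundary samples, so they do not control $\epsilon_n$.

Three works on exact identities are closest to ours.

- Barron, Roos and Watanabe (2014) represented the NML as a mixture with signed weights, and examined in examples whether the weights can be positive.
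- Bartlett et al. (2013) classified the one-parameter exponential families for which Jeffreys' prior gives the conditional NML.
- Letac (2022) studied when $e^f$ is the Laplace transform of a positive measure, called a dual measure. He obtained Poisson and multinomial duals from Landau's law, and gave examples with no dual.

The identities in Section 1.3 restate Letac's in our setting, and we do not claim them as new. Nonexistence of a dual does not settle our problem for a discrete family, where equality is required only at the attainable sample means.

Our proofs also use three known ideas. Lemma 3.1.1 is the boundary form of a toric potential, from Guillemin (1994). Fourier inversion on a contour that moves with the parameter is a device of analytic microlocal analysis; see Sjöstrand (1982). The integral (4.2.2) is familiar from Wishart laws on decomposable graphs; see Letac and Massam (2007).

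# 3 Main Results

**Theorem 3.1.** Consider the family (1.2.2), with any positive weights $h_a$.

(i) If $A$ is smooth, there is a $c>0$ such that $\gamma_n\le\epsilon_n\le e^{-cn}$ for all large $n$.

(ii) Suppose that $\Delta$ is not simple, or that $A$ is very ample and not smooth. Then $\liminf_n\epsilon_n>0$, and $\gamma_n\ge n^{-2|A|}$ for all large $n$. In particular, for all large $n$ the likelihood of the sample is not an MIL for any prior.

So for very ample $A$, the following are equivalent: $A$ is smooth; $\epsilon_n\to0$; $\gamma_n$ decays exponentially. Part (i) covers, for instance, every family (1.2.2) on $\{0,1,\dots,m\}$, and every Ising model with known couplings and unknown fields.

We prove (i) in Section 3.1, and (ii) in Sections 3.2 and 3.3. Positive constants $c,C$ may change from line to line, and never depend on $n$.

## 3.1 Large Sample Properties of Smooth Families

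By (1.2.3), we want a positive inverse Laplace transform of $e^{nf}$. We invert locally and show that the result is positive up to an exponentially small error. In this section $A$ is smooth, and $\Delta^\circ$ is the interior of $\Delta$.

**Lemma 3.1.1.** Let $x^*\in\Delta$. There are affine coordinates $\mu=(\mu',\mu'')$, with $\mu'=(\mu_1,\dots,\mu_r)$, in which $x^*_j=0$ for $j\le r$ and $x^*_j>0$ for $j>r$. Near $x^*$, the polytope is $\{\mu'\ge0\}$ and

$$f(\mu)=\sum_{j\le r}\mu_j\log\mu_j+R(\mu).$$

Here $R$ is holomorphic in a complex neighborhood of $x^*$, and its Hessian in $\mu''$ is positive definite at $x^*$.

**Proof:** Take a vertex of the smallest face containing $x^*$. By smoothness we may assume that this vertex is $0$, that $A\subset\mathbf N^d$, and that $A$ contains the unit vectors. After reordering, the face is $\Delta\cap\{\mu'=0\}$.

Put $t_j=e^{\theta_j}$ and $P(t)=\sum_a h_at^a$. The mean is $\mu_j=t_j\partial_jP/P$, and $\partial_jP>0$ on the closed orthant. The point $x^*$ is the image of a point $t^*$ with $t_j^*=0$ for $j\le r$ and $t_j^*>0$ for $j>r$.

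At $t^*$ the Jacobian of $t\mapsto\mu$ is block triangular. The first diagonal block is a positive diagonal matrix. The second is the covariance matrix of the family on the face, times a positive diagonal matrix. Hence $t$ is a holomorphic function of $\mu$ near $x^*$, and $t_j=\mu_jP/\partial_jP$.

Substituting in $f=\sum_j\mu_j\log t_j-\log P$ gives the formula. On the face, $R$ is the conjugate function of the family on that face, so its Hessian is positive definite. □

For $\mu\in\Delta^\circ$ put $\Phi_\mu(z)=f(z)-f(\mu)-(z-\mu)\cdot\nabla f(\mu)$. In the coordinates of the lemma,

$$\Phi_\mu(z)=\sum_{j\le r}\phi_j(z_j)+R_\mu(z),\qquad \phi_j(z)=z\log\frac z{\mu_j}-z+\mu_j,$$

where $R_\mu$ is the first order Taylor remainder of $R$ at $\mu$. For $z$ and $\mu$ near $x^*$, with $z''-\mu''$ purely imaginary, Taylor's formula gives

$$|R_\mu(z)|\le C|z-\mu|^2,\qquad \operatorname{Re}R_\mu(z)\le C|z'-\mu'|^2-c|z''-\mu''|^2. \tag{3.1.1}$$

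For real $y$ we also have

$$-\operatorname{Re}\phi_j(\mu_j+iy)=\int_0^{|y|}\arctan\frac t{\mu_j}\,dt\ge\frac{y^2}{2(\mu_j+|y|)}. \tag{3.1.2}$$

Near $x^*$, (3.1.2) dominates the positive term in (3.1.1). By compactness of $\Delta$, there is a $\delta_0>0$ such that $f$ extends holomorphically to $\{\mu+iy:\mu\in\Delta^\circ,\ |y|<\delta_0\}$, and there

$$\operatorname{Re}f(\mu+iy)-f(\mu)\le-c|y|^2,\qquad |f(\mu+iy)-f(\mu)|\le C|y|^{1/2}. \tag{3.1.3}$$

Fix a smooth even function $0\le\chi\le1$, equal to $1$ near $0$ and with compact support in $\{|y|<\delta_0\}$. Define the real function

$$W_n(\mu)=\Big(\frac n{2\pi}\Big)^d\int\chi(y)\,e^{n\Phi_\mu(\mu+iy)}\,dy.$$

**Lemma 3.1.2.** There is a $c>0$ such that $W_n\ge-e^{-cn}$ throughout $\Delta^\circ$, for all large $n$.

**Proof:** Otherwise there are $n\to\infty$ and points $\mu=\mu(n)$ with $W_n(\mu)<-e^{-o(n)}$. Pass to a subsequence on which $\mu\to x^*$, and use the coordinates of Lemma 3.1.1. This multiplies $W_n$ by a positive constant.

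We may also assume that each $u_j=n\mu_j$ is either bounded or tends to infinity. Let $J\subset\{1,\dots,r\}$ index the bounded ones. Fix a small $\delta>0$. By (3.1.3), replacing $\chi$ by the indicator of $[-\delta,\delta]^d$ changes $W_n$ by $O(e^{-cn})$.

**Step 1:** We move the contours with $j\in J$ onto the branch cut of the logarithm.

Replace the vertical segment from $\mu_j-i\delta$ to $\mu_j+i\delta$ by the following path. It goes horizontally to $-i\delta$, and along the circle $|z|=\delta$ to $-\delta$. It then follows the lower side of the cut to $0$, and returns by the mirror image of this route. Cauchy's theorem applies one variable at a time.

Since $\mu_j=O(1/n)$, the formula

$$\operatorname{Re}\phi_j(z)=\operatorname{Re}z\,\Big(\log\frac{|z|}{\mu_j}-1\Big)-|\operatorname{Im}z|\,|\arg z|+\mu_j$$

shows that, for large $n$, $\operatorname{Re}\phi_j\le-\delta/2$ on the horizontal and circular pieces. On the cut it gives $\operatorname{Re}\phi_j\le2\mu_j$. The remaining $\phi_j$ have non-positive real part, and $|R_\mu|\le\delta/4$ if $\delta$ is small. So every part of the product contour that involves a horizontal or circular piece contributes $O(e^{-cn})$.

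On the cut put $z_j=-t_j/n$. The two sides of $\frac n{2\pi i}e^{n\phi_j(z_j)}dz_j$ combine to give $e^{u_j}\kappa_{u_j}(dt_j)$. For $j\notin J$ put $z_j=\mu_j+is_j\sqrt{\mu_j/n}$. Up to $O(e^{-cn})$, $W_n(\mu)$ is then a positive multiple of

$$\int a_n(t)\prod_{j\in J}\kappa_{u_j}(dt_j),\qquad a_n(t)=\int\exp\Big\{n\sum_{j\le r,\ j\notin J}\phi_j(z_j)+nR_\mu(z)\Big\}ds. \tag{3.1.4}$$

The last integrand is taken to be zero off the contour.

**Step 2:** We show that (3.1.4) is positive for large $n$.

Uniformly for bounded $(t,s)$, we have $\sqrt n\,|z'-\mu'|\to0$. So the exponent converges, uniformly on such sets, to

$$-\frac12\sum_{j\le r,\ j\notin J}s_j^2-\frac12\sum_{j,k>r}\sqrt{x_j^*x_k^*}\;\partial_j\partial_kR(x^*)\,s_js_k.$$

This is a negative definite form in $s$ that does not involve $t$.

For $j\in J$ we have $n|z_j-\mu_j|^2\le2\delta(t_j+u_j)$. Hence, for small $\delta$, (3.1.1) and (3.1.2) bound the modulus of the integrand by

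$$C\exp\Big\{\frac12\sum_{j\in J}t_j-c\sum_{j\notin J}\frac{s_j^2}{1+|s_j|}\Big\}.$$

Therefore $a_n(t)$ converges to a constant $a>0$ uniformly on compact sets, and $|a_n(t)|\le C\exp(\sum_j t_j/2)$. By (1.3.3), the integral (3.1.4) equals $(a+o(1))\prod_{j\in J}\rho(u_j)$, which is positive for large $n$. Thus $W_n(\mu)\ge-Ce^{-cn}$ along the subsequence, a contradiction. □

**Proof of Theorem 3.1(i):** Write $\mu(\theta)=\nabla\psi(\theta)$. For $m\in\Delta^\circ$ define

$$v_m(\theta)=\Big(\frac n{2\pi}\Big)^d\int\chi(y)\,e^{n[f(m+iy)-(m+iy)\cdot\theta]}\,dy.$$

Then $v_{\mu(\theta)}(\theta)=e^{-n\psi(\theta)}W_n(\mu(\theta))$.

**Step 1:** We show that $v_m$ hardly depends on $m$.

By the Cauchy–Riemann equations and integration by parts, a derivative in $m$ may be moved onto $\chi$. The gradient of $\chi$ vanishes near $0$, so (3.1.3) gives

$$|\nabla_mv_m(\theta)|\le Ce^{-cn}e^{n[f(m)-m\cdot\theta]}.$$

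Fix $x\in\Delta^\circ$. The convex function $f(m)-m\cdot\theta$ is minimized at $\mu(\theta)$. On the segment from $x$ to $\mu(\theta)$ it is therefore at most $f(x)-x\cdot\theta$. Integrate along this segment, and then use Lemma 3.1.2 and the inequality $x\cdot\theta\le\psi(\theta)+f(x)$. For some $c_1>0$, uniformly in $x$ and $\theta$,

$$\Big|e^{n[x\cdot\theta-f(x)]}v_x(\theta)-e^{n[x\cdot\theta-\psi(\theta)-f(x)]}W_n^+(\mu(\theta))\Big|\le Ce^{-c_1n}. \tag{3.1.5}$$

**Step 2:** We construct the prior.

Put $T=e^{c_1n/(2d)}$ and

$$\tilde w_n(\theta)=W_n^+(\mu(\theta))\,e^{-|\theta|^2/(2T^2)}.$$

This function is non-negative, and it is integrable because $|W_n|\le Cn^d$. Integrate (3.1.5) against $e^{-|\theta|^2/(2T^2)}$. The term containing $v_x$ is computed by the Gaussian Fourier transform. With $Y\sim N(0,(nT)^{-2}I_d)$, we obtain

$$\int e^{n[x\cdot\theta-\psi(\theta)-f(x)]}\tilde w_n(\theta)\,d\theta=E\Big[\chi(Y)e^{n[f(x+iY)-f(x)]}\Big]+O(e^{-c_1n/2}).$$

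By (3.1.3), the expectation is $1+O(nE|Y|^{1/2})=1+O(e^{-cn})$. The estimate is uniform on $\Delta^\circ$, so it holds on $\Delta$ by continuity.

Normalize $\tilde w_n$ to a prior $w_n$. By (1.2.3), $m_{w_n}/\hat p$ is constant up to a factor $1+O(e^{-cn})$. Since $m_{w_n}$ and $\bar p$ both sum to one, $m_{w_n}/\bar p=1+O(e^{-cn})$ uniformly. □

**Comment:** At a fixed $\theta$, the computation in Lemma 3.1.2 gives $W_n(\mu(\theta))\sim(n/2\pi)^{d/2}\sqrt{\det\nabla^2\psi(\theta)}$. So our prior is asymptotically Jeffreys' prior in the interior. Landau's density corrects it when the mean is within $O(1/n)$ of a facet.

## 3.2 Poisson Log-linear Models

Near a face of $\Delta$, the rare observations behave like Poisson counts, so we treat that case first. Let $B$ be a finite set spanning $\mathbf R^r$. Suppose the model has an intercept, meaning that some $\omega$ satisfies $b\cdot\omega=1$ for all $b\in B$. We observe independent Poisson counts with means $h_be^{b\cdot\sigma}$, where $h_b>0$ and $\sigma\in\mathbf R^r$.

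Let $\mathcal C$ be the cone generated by $B$, and let $\mathbf NB$ be the set of non-negative integer combinations of $B$. For $z\in\mathcal C$ put

$$f_B(z)=\sup_\sigma\,[z\cdot\sigma-Z(\sigma)],\qquad Z(\sigma)=\sum_bh_be^{b\cdot\sigma}.$$

Then $f_B(0)=0$. Shifting $\sigma$ along $\omega$ shows that

$$f_B(sz)=sf_B(z)+(\omega\cdot z)\,s\log s,\qquad s>0. \tag{3.2.1}$$

Equation (1.2.1) says that $e^{-Z}w$ is the law of a random vector $\xi$ with

$$Ee^{k\cdot\xi}=e^{f_B(k)},\qquad k\in\mathbf NB. \tag{3.2.2}$$

**Theorem 3.2.1.** A random vector satisfying (3.2.2) exists if and only if $B$ is linearly independent. That is, a Poisson log-linear model with an intercept is a generalized MIL if and only if it is saturated.

**Proof:** If $B$ is a basis, take a product of the measures in Example 1.3.1. Conversely, suppose that $\xi$ exists.

**Step 1:** We show that $\xi$ is stable with index one.

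Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and put $\eta=(\xi_1+\xi_2)/2+\omega\log2$. By (3.2.1), $Ee^{2k\cdot\eta}=Ee^{2k\cdot\xi}$ for $k\in\mathbf NB$.

Multiply the coordinates of $(e^{b\cdot\xi})_{b\in B}$ and of $(e^{b\cdot\eta})_{b\in B}$ by independent random signs. The two resulting vectors have the same mixed moments. Since $Ee^{jb\cdot\xi}=e^{jf_B(b)}j^j$, their moment generating functions are finite near zero, so they have the same law. As $B$ spans, $\eta$ and $\xi$ have the same law.

It follows that $\Lambda(z)=\log Ee^{z\cdot\xi}$ satisfies (3.2.1) with $s=2$. Hence $\Lambda=f_B$ at all points $2^{-m}k$ with $k\in\mathbf NB$. These points are dense in $\mathcal C$, and both functions are finite and convex on $\mathcal C$. So $\Lambda=f_B$ on its interior.

Now (3.2.1) shows, for each positive integer $s$, that $\xi_1+\dots+\xi_s$ and $s\xi-\omega s\log s$ have the same Laplace transform on an open set. They therefore have the same law, as claimed.

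**Step 2:** We represent $f_B$ by a positive measure.

A stable law of index one has no Gaussian part. In polar coordinates its Lévy measure is $\Gamma(dy)\,dt/t^2$, where $\Gamma$ is a finite positive measure on the unit sphere (Sato, 1999, Theorem 14.3). Apply this to $-\xi$.

By the criterion and formula for exponential moments (Sato, 1999, Theorem 25.17), $\Gamma$ is carried by the dual cone of $\mathcal C$. With (1.3.1), the same theorem gives a vector $\beta$ such that

$$f_B(z)=\beta\cdot z+\int(y\cdot z)\log(y\cdot z)\,\Gamma(dy) \tag{3.2.3}$$

in the interior of $\mathcal C$. Comparison with (3.2.1) yields

$$\int y\,\Gamma(dy)=\omega. \tag{3.2.4}$$

**Step 3:** Each facet of $\mathcal C$ forces an atom of $\Gamma$.

Let $y_j$ be the inward normal of the $j$th facet, scaled so that its smallest positive value on $B$ is $1$. Write $c_jy_j$ for the contribution to (3.2.4) of the single point $y_j/|y_j|$. We claim that $c_j\ge1$.

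Let $z_0$ be the sum of the elements of $B$ in the facet. Choose $b_1\in B$ with $y_j\cdot b_1=1$, and put $z_1=z_0+b_1$. Both $z_1$ and $z_\epsilon=z_0+\epsilon z_1$ are interior to $\mathcal C$. The only direction in the dual cone orthogonal to $z_0$ is that of $y_j$. So (3.2.3) and dominated convergence give

$$z_1\cdot\nabla f_B(z_\epsilon)=(c_j+o(1))\log\epsilon,\qquad\epsilon\downarrow0.$$

On the other hand, $\hat\sigma=\nabla f_B(z_\epsilon)$ solves the likelihood equation $z_\epsilon=\sum_bh_be^{b\cdot\hat\sigma}b$. Pairing this equation with $\omega$ gives $b\cdot\hat\sigma\le C$ for all $b$. Pairing it with $y_j$ gives $b_1\cdot\hat\sigma\le\log\epsilon+C$. Hence $z_1\cdot\hat\sigma\le\log\epsilon+C$, which proves the claim.

**Step 4:** We count facets.

By (3.2.4) and Step 3, each $b\in B$ satisfies

$$1=\omega\cdot b\ge\sum_jy_j\cdot b.$$

Every term is either zero or at least one. The cone is pointed, so the $y_j$ span $\mathbf R^r$ and the terms are not all zero. Thus one term is $1$ and the rest vanish. Each $j$ supplies the nonzero term for some $b$. Therefore the $y_j$ form a basis, and $B$ is the dual basis. □

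## 3.3 Behavior of Mixtures near a Face

Return to (1.2.2), and let $E$ be the set of points of $A$ in a proper face of $\Delta$. Translate $A$ so that $0\in E$, and rescale the weights so that $\sum_{a\in E}h_a=1$. Neither operation changes the model.

Let $V$ be the span of $E$, and write $a^\perp$ for the projection of $a$ on $V^\perp$. Put $B=\{a^\perp:a\in A\setminus E\}$. Give $b\in B$ the total weight $h_b$ of the points that project to it. The cone $\mathcal C$ generated by $B$ is pointed and spans $V^\perp$. Call $\omega\in V^\perp$ *supporting* if $\min_{b\in B}b\cdot\omega=1$, and then put

$$A_\omega=\{a\in A:a\cdot\omega=1\},\qquad B_\omega=\{b\in B:b\cdot\omega=1\}.$$

**Theorem 3.3.1.** Suppose that, along an infinite sequence of sample sizes, either $\epsilon_n\to0$ or $\gamma_n<n^{-2|A|}$. Then for every proper face there is a supporting $\omega$ such that $B_\omega$ is a basis of $V^\perp$ and generates $\mathcal C$.

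**Proof:** All limits are taken along the given sequence. Call a sequence of samples *admissible* if, for a fixed supporting $\omega$, its counts are $nh_a+O(1)$ on $E$, bounded on $A_\omega$, and zero elsewhere.

**Step 1:** There are priors $w_n$ such that $m_{w_n}/\bar p\to1$ on every admissible sequence.

This is immediate if $\epsilon_n\to0$. In the other case, put $\eta_n=n^{-2|A|}$ and choose $w_n$ with $m_{w_n}\ge e^{-\eta_n}\bar p$. Let $\mathcal T$ be the set of all samples with the given counts. Applying the inequality to $\mathcal T$ and to its complement gives

$$e^{-\eta_n}\bar p(\mathcal T)\le m_{w_n}(\mathcal T)\le\bar p(\mathcal T)+\eta_n.$$

At $\theta=-\omega\log n$, the relative entropy of the empirical distribution with respect to $p(\cdot|\theta)$ is $O(1/n)$. The method of types (Cover and Thomas, 1991, Chapter 12) then gives $p(\mathcal T|\theta)\ge c(n+1)^{-|A|}$. Also $S$ is at most the number of types, so $S\le(n+1)^{|A|-1}$. Hence $\bar p(\mathcal T)\ge cn\eta_n$. Both distributions are constant on $\mathcal T$, and the claim follows.

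**Step 2:** We compute limits of posterior moments.

Take a sample lying in $E$, with counts $nh_a+O(1)$ and sum $k_n$. Let $E_n$ denote posterior expectation given this sample, under $w_n$. Fix a supporting $\omega$. Let $k$ be an element of $\mathbf NA_\omega$, or let $k=\pm a$ with $a\in E$. We claim that

$$E_n\,e^{k\cdot(\theta+\omega\log n)}\to\exp f_{B_\omega}(k^\perp). \tag{3.3.1}$$

Because $0\in E$, changing a bounded number of observations gives an admissible sample with sum $k_n+k$. By Step 1, the left side of (3.3.1) is asymptotic to

$$n^{k\cdot\omega}\exp\{nf((k_n+k)/n)-nf(k_n/n)\}. \tag{3.3.2}$$

Write $\theta=\tau+\sigma-\omega\log n$, with $\tau\in V$ and $\sigma\in V^\perp$. Put

$$\psi_E(\tau)=\log\sum_{a\in E}h_ae^{a\cdot\tau},\qquad D_n(\tau)=f(k_n/n)-\frac{k_n}{n}\cdot\tau+\psi_E(\tau).$$

On the face, $f$ is the conjugate of $\psi_E$. Also $k_n/n=\nabla\psi_E(0)+O(1/n)$. So $D_n$ vanishes at a point $\tau_n=O(1/n)$, and

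$$nD_n(0)\to0,\qquad D_n(\tau)\ge c\min\{|\tau-\tau_n|^2,\ |\tau-\tau_n|\}. \tag{3.3.3}$$

Expression (3.3.2) equals

$$\sup_{\tau,\sigma}\ e^{k\cdot(\tau+\sigma)-nD_n(\tau)}(1+Q)^{-n},\qquad Q=e^{-\psi_E(\tau)}\sum_{a\notin E}h_ae^{a\cdot\theta}.$$

Let $Z(\sigma)=\sum_{b\in B_\omega}h_be^{b\cdot\sigma}$. For $\tau=0$ and fixed $\sigma$ we have $nQ\to Z(\sigma)$. This proves the lower bound in (3.3.1).

For the upper bound, use $nQ\ge e^{-C|\tau|}Z(\sigma)$ and shift $\sigma$ by $C|\tau|\omega$. The supremum is then at most

$$\sup_\tau e^{C'|\tau|-nD_n(\tau)}\ \cdot\ \sup_\sigma e^{k\cdot\sigma}\big(1+Z(\sigma)/n\big)^{-n}.$$

The first factor tends to one by (3.3.3). For the second, put $j=k\cdot\omega$ and $M=\sup_\sigma e^{k\cdot\sigma}Z(\sigma)^{-j}<\infty$. A shift along $\omega$ rescales $Z$ and leaves this ratio unchanged. So the second factor is

$$M\sup_{z>0}z^j(1+z/n)^{-n}\ \longrightarrow\ M\sup_{z>0}z^je^{-z}=\exp f_{B_\omega}(k^\perp).$$

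This proves (3.3.1).

**Step 3:** We find one $\omega$ for which the posterior laws of $\theta+\omega\log n$ are tight.

For $a\in E$, (3.3.1) gives $E_n(e^{a\cdot\theta}+e^{-a\cdot\theta}-2)\to0$. Hence $\tau\to0$ in probability.

Let $b$ be a vertex of the polyhedron $\mathcal N=\operatorname{conv}B+\mathcal C$. A linear function uniquely minimized on $\mathcal N$ at $b$ is positive on $\mathcal C\setminus\{0\}$. Rescaling it gives a supporting $\omega$ with $B_\omega=\{b\}$. If $a^\perp=b$, then (3.3.1) gives

$$E_n(ne^{a\cdot\theta})^j\to\Big(\frac j{eh_b}\Big)^j,\qquad j=1,2,\dots.$$

These are the moments of $U/h_b$, and they determine its law. So $ne^{a\cdot\theta}$ converges in law to a strictly positive variable. Therefore $b\cdot\theta+\log n$ is tight for every vertex $b$ of $\mathcal N$.

The vertices of $\mathcal N$ generate $\mathcal C$, since the point of $B$ nearest the origin on each extreme ray is a vertex. So the linear map $\sigma\mapsto(b\cdot\sigma)_{b\text{ vertex}}$ is injective on $V^\perp$. By tightness, its range comes within $O(1)$ of $-(\log n)(1,\dots,1)$. The range is a closed subspace, so it contains $(1,\dots,1)$.

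Let $\omega$ be the preimage of $(1,\dots,1)$. Then $\omega$ is supporting, $B_\omega$ contains all the vertices and so generates $\mathcal C$, and $\theta+\omega\log n$ is tight.

**Step 4:** We pass to the limit.

Along a subsequence, $\theta+\omega\log n$ converges in law to a vector $\xi\in V^\perp$. Equation (3.3.1) for $2k$ gives uniform integrability in (3.3.1) for $k$. So $\xi$ satisfies (3.2.2) for the set $B_\omega$. By Theorem 3.2.1, $B_\omega$ is a basis. □

**Proof of Theorem 3.1(ii):** If either asserted bound fails, Theorem 3.3.1 applies. At a vertex it says that the cone of $\Delta$ has $d$ generators, so $\Delta$ is simple. It remains to show that $A$ is smooth if it is very ample.

Put a vertex at $0$. Let $\ell_1,\dots,\ell_d$ be the linear functions defining its cone, scaled so that $\ell_j(\mathbf Z^d)=\mathbf Z$. For $I\subset\{1,\dots,d\}$, let $M_I\subset\mathbf Z^I$ be the image of $\mathbf Z^d$ under $\ell_I=(\ell_j)_{j\in I}$. We claim that $M_I=\mathbf Z^I$ for every nonempty $I$.

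Let $I$ be a minimal counterexample, so that $|I|\ge2$. By minimality, $M_I+\mathbf Ze_j=\mathbf Z^I$ for each unit vector $e_j$. Thus $\mathbf Z^I/M_I$ is cyclic of some finite order $q\ge2$, and each $e_j$ generates it. For distinct $j,k\in I$ there is therefore an integer $1\le s\le q-1$ with

$$z=se_j+e_k\in M_I.$$

Apply Theorem 3.3.1 to the face $\{\ell_I=0\}$, identifying $V^\perp$ with $\mathbf R^I$ through $\ell_I$. The elements of $B_\omega$ lie on the coordinate axes and in $M_I$. They are therefore positive integer multiples of the vectors $qe_j$. Hence $\omega\cdot z\le(s+1)/q\le1$.

The point $z$ is the image of a lattice point in the cone at $0$: take any preimage and add a large lattice vector along the face. By very ampleness, $z$ is a sum of elements of $B$. Each of these has $\omega\cdot b\ge1$, so $z\in B_\omega$. But $z$ is not on an axis. This contradiction proves the claim.

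For $I=\{1,\dots,d\}$, the claim identifies the lattice points of the cone with $\mathbf N^d$. By very ampleness the unit vectors belong to $A$. The vertex was arbitrary, so $A$ is smooth. □

# 4 Application to Graphical Models

## 4.1 Contingency Tables

For zero-one statistics with equal weights, the necessary condition of Theorem 3.1 leads back to Example 1.3.2. This gives an exact answer.

**Theorem 4.1.1.** Let $A\subset\{0,1\}^d$, with all weights $h_a$ equal. The following are equivalent.

(i) The likelihood of the sample is an MIL for every $n$.

(ii) It is an MIL for infinitely many $n$.

(iii) $\liminf_n\epsilon_n=0$.

(iv) The family is a product of independent saturated multinomial families.

**Proof:** Example 1.3.2 shows that (iv) implies (i). Clearly (i) implies (ii), and (ii) implies (iii) by Proposition 1.2.1. Under (iii), $\Delta$ is simple by Theorem 3.1. Kaibel and Wolff (2000) proved that a simple polytope with vertices in $\{0,1\}^d$ is a Cartesian product of simplices. Since $A$ is its vertex set and the weights are equal, (iv) follows. □

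A hierarchical model concerns finitely many variables, each with finitely many and at least two levels. Its *generators* are sets of variables that cover all the variables, none containing another. The log probabilities lie in the space $\mathcal L$ spanned by functions that depend on the variables of a single generator.

**Corollary 4.1.1.** A hierarchical model is an MIL for every $n$ if its generators are pairwise disjoint. Otherwise it is an MIL for only finitely many $n$. In particular, a discrete graphical model is an MIL for infinitely many $n$ if and only if its graph is a disjoint union of complete graphs.

**Proof:** A subset of the indicators of the marginal cells forms a minimal sufficient statistic, and it distinguishes the cells. So Theorem 4.1.1 applies. Disjoint generators give (iv).

Conversely, assume (iv). Then there are functions $Y_1,\dots,Y_s$ of the cell, independent under the uniform law, such that $\mathcal L$ consists of the sums $\sum_j g_j(Y_j)$. Such a sum takes at least three values if two of its terms are not constant. So each marginal indicator is a function of a single $Y_j$.

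The indicators of one generator are mutually exclusive, hence dependent, so they use the same $Y_j$. Two intersecting generators share a non-constant function, so they too use the same $Y_j$. All products of their indicators then lie in $\mathcal L$. Hence their union lies in a generator, and the two generators coincide. □

## 4.2 Gaussian Graphical Models

Let $G$ be a graph on $d$ vertices. Let $\mathcal P_G$ be the cone of positive definite matrices whose off-diagonal entries vanish outside the edges of $G$. We observe $n\ge d$ independent vectors from $N(0,K^{-1})$, with $K\in\mathcal P_G$. Recall that $G$ is *chordal* if it has no induced cycle of length four or more.

**Theorem 4.2.1.** If $G$ is chordal, the likelihood of the sample is a generalized MIL for all large $n$. If $G$ is not chordal, it is not a generalized MIL for any $n\ge d$.

**Proof:** In this proof $S$ denotes the sample second moment matrix. The maximum likelihood estimate $\hat\Sigma(S)$ is the unique matrix that agrees with $S$ on the diagonal and the edges, and has its inverse in $\mathcal P_G$ (Lauritzen, 1996, Chapter 5). The maximized likelihood is proportional to $(\det\hat\Sigma)^{-n/2}$.

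Rescale $K$ and absorb its determinant into the measure. Then (1.2.1) is equivalent to the existence of a positive measure $\nu$ on $\mathcal P_G$ with

$$(\det\hat\Sigma(S))^{-n/2}=\int e^{-\operatorname{tr}KS}\,\nu(dK) \tag{4.2.1}$$

for almost all positive definite $S$. By convexity and continuity, it then holds for all such $S$.

**Step 1:** Suppose that $G$ is chordal.

Let $\mathcal K$ be the collection of nonempty complete sets of vertices, and let $N=|\mathcal K|$. For each $C\in\mathcal K$, choose an ordering of the vertices that begins with $C$, and in which the earlier neighbors $\mathrm{pa}(v)$ of each vertex $v$ form a complete set. Such an ordering is found by repeatedly removing a simplicial vertex outside $C$. This is possible by Dirac's lemma: a chordal graph that is not complete has two non-adjacent simplicial vertices.

Write $S_{v|\mathrm{pa}(v)}$ for the residual variance. For each of these orderings,

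$$\det\hat\Sigma=\prod_vS_{v|\mathrm{pa}(v)},\qquad \det S_C=\prod_{v\in C}S_{v|\mathrm{pa}(v)}.$$

For $s>0$, Gaussian and gamma integration give

$$\int_0^\infty\!\!\int_{\mathbf R^{\mathrm{pa}(v)}}e^{-t(e_v-\beta)^TS(e_v-\beta)}\,t^{s+|\mathrm{pa}(v)|/2-1}\,d\beta\,dt\ \propto\ S_{v|\mathrm{pa}(v)}^{-s}\,(\det S_{\mathrm{pa}(v)})^{-1/2}. \tag{4.2.2}$$

The matrix $\sum_vt_v(e_v-\beta_v)(e_v-\beta_v)^T$ lies in $\mathcal P_G$. So, for any exponents $s_v>0$, the product over $v$ of the right sides of (4.2.2) is the Laplace transform of a positive measure on $\mathcal P_G$. By convolution, the same is true of the product over all $N$ orderings.

It remains to cancel the unwanted determinants. Let $2c_C$ be the number of pairs, consisting of one of our orderings and a vertex, for which $\mathrm{pa}(v)=C$. Then $c_C\le Nd/2$. In the ordering attached to $C$, take

$$s_v=\frac n{2N}-c_C1_{v\in C}.$$

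These exponents are positive for $n>N^2d$. Every power of $\det S_C$ now cancels, and the product is $(\det\hat\Sigma)^{-n/2}$. This proves (4.2.1).

**Step 2:** Suppose that $G$ has an induced cycle of length $k\ge4$, and that (4.2.1) holds. We continue the estimate to complex data.

Let $H$ be the $d\times d$ adjacency matrix of the cycle. Let $F(s,r)$ be the value of (4.2.1) at $S=sI+rH$. As a Laplace transform, $F$ is holomorphic for $|\operatorname{Re}r|<\operatorname{Re}s/2$. It is also positively homogeneous of degree $-nd/2$.

The function $(i/r)^{nd/2}F(i/r,i)$ is holomorphic for $\operatorname{Im}r>0$, and it equals $F(1,r)$ on the positive imaginary axis. So $F(1,\cdot)$ extends holomorphically to the whole upper half plane.

For $s=1$ and small real $r\ne0$, uniqueness shows that $\hat\Sigma^{-1}$ is the direct sum of an identity matrix and a circulant matrix on the cycle. Let $\alpha$ be the diagonal entry of the circulant and $\beta\ne0$ its edge entry. Differentiating the maximized likelihood gives

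$$\frac d{dr}\log F(1,r)=-nk\beta(r).$$

Hence $\beta$ extends meromorphically to the upper half plane. The likelihood equations give

$$\alpha+2\beta r=1,\qquad \frac1k\sum_{j=1}^k\frac1{\alpha+2\beta\cos(2\pi j/k)}=1.$$

Put $z(r)=r-1/(2\beta(r))$. These equations become

$$\varphi(z(r))=r,\qquad\text{where}\quad\varphi(z)=z-\frac1{g(z)},\quad g(z)=\frac1k\sum_{j=1}^k\frac1{z-\cos(2\pi j/k)}. \tag{4.2.3}$$

The identity (4.2.3) persists on the upper half plane.

**Step 3:** We show that this continuation is impossible.

The function $g$ has $\lfloor k/2\rfloor+1$ distinct poles, all with positive residues. It has one simple zero between each consecutive pair, and $g'<0$ there. The cosines sum to zero, so $\varphi(\infty)=0$. Thus

$$\varphi(z)=\sum_{j=1}^{\lfloor k/2\rfloor}\frac{a_j}{z-z_j},\qquad a_j>0,\quad z_j\text{ real and distinct}.$$

So $\varphi$ has degree at least two, and the preimage of the upper half plane is exactly the lower half plane.

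By (4.2.3), $z(\cdot)$ maps the upper half plane holomorphically onto an open subset of the lower half plane. On that subset, $z(\varphi(\zeta))=\zeta$. By the identity theorem this holds on the whole lower half plane, so $\varphi$ is injective there. This contradicts its degree. □

**Comment:** The discrete and Gaussian answers differ. The path on three vertices is chordal, but it is not a disjoint union of complete graphs.

# 5 Discussion and Further Research

Under deviance loss on a finite sample space, a likelihood is minimally informative exactly when its minimax code is a Bayes code. The obstruction we found lies on the boundary. There the rare counts have a scaling symmetry, which forces the limiting posterior to be stable. Each facet then uses a fixed part of a positive spectral measure, and only a simplex leaves room for all of them. Positivity is essential to this argument, so there is no conflict with the signed mixtures of Barron, Roos and Watanabe (2014).

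Several questions remain open. For general smooth $A$ we prove exponential accuracy, and we do not determine when the error is exactly zero. Theorem 3.1 does not decide the case in which $\Delta$ is simple but $A$ is neither smooth nor very ample, although Theorem 3.3.1 still gives a necessary condition there. The exponent $2|A|$ and the Gaussian threshold $N^2d$ are not claimed to be sharp.
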